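# The price of power enhancement: an exact frontier for minimax deficiency in high dimensional Gaussian testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A power enhancement test spends a vanishing part of its size on sparse alternatives in order to stay efficient against dense ones. We determine the cost of doing so for a $p$-dimensional Gaussian mean with identity covariance and $p^{1-\beta}$ signals, where $\beta\notin\{1/2,3/4\}$ is fixed. Suppose that a level-$\alpha$ test has minimax relative deficiency at most $1+\varepsilon_p$ at one dense level, with $\varepsilon_p\to0$. Such a test can attain the sparse detection boundary if and only if $\log(1/\varepsilon_p)=p^{o(1)}$. Under this condition we characterize, up to $o(1)$, the minimax absolute deficiencies attainable over the sparse range, and construct tests that attain them. For highly sparse signals the optimal deficiency is asymptotically an explicit multiple of $\log\log(1/\varepsilon_p)$. The tolerance $\varepsilon_p$ can be met at all dense levels together if and only if $\varepsilon_p=p^{-o(1)}$. The choice $\varepsilon_p=(\log p)^{-M}$ lowers the $O(\log\log p)$ bound of Qiu, Chen and Qiu to $O(\log\log\log p)$.

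**Keywords:** Constrained power inequality, detection boundary, high dimensionality, minimax deficiency, power enhancement.

## 1 Introduction

The best test for a high dimensional mean depends on how many coordinates carry a signal. The sum-of-squares ($L_2$) test suits dense signals, the maximum ($L_\infty$) test suits highly sparse ones, and higher criticism (HC) covers the range between them (Ingster, 1997; Donoho and Jin, 2004). As the sparsity is rarely known, Fan et al. (2015) added to an $L_2$ statistic a component that vanishes with high probability under the null hypothesis and diverges under sparse alternatives. Kock and Preinerstorfer (2019) showed that enhancement is possible very generally.

The detection boundary is too coarse to show whether enhancement has a cost. Qiu, Chen and Qiu (manuscript), hereafter QCQ, introduced two finer measures, the minimax relative deficiency (MRD) and the minimax absolute deficiency (MAD). Their main theorem shows that an $(L_2,L_\infty,\mathrm{HC})$ combination has MRD tending to one in all three regimes, with MAD of order at most $\log\log p$. The $L_\infty$ test alone has bounded MAD for highly sparse signals. This leaves open how much of the gap is forced by efficiency against dense signals.

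In this paper, we answer that question for independent Gaussian coordinates with known variance and a fixed sparsity exponent other than $1/2$ and $3/4$. Let $\varepsilon_p\to0$ bound the excess MRD of a test at one dense level. We prove a constrained power inequality: to exceed its level against a sparse alternative, the test needs Kullback–Leibler information at least $\{1-o(1)\}\log(1/\varepsilon_p)$. When $\log(1/\varepsilon_p)=p^{o(1)}$, this leads to a lower bound for the MAD that is attained up to $o(1)$, simultaneously over the sparse range. For smaller tolerances the detection boundary itself is lost. In particular, a test whose MRD tends to one at a dense level has divergent MAD at every sparse level considered here.

Several earlier ideas enter the argument. The Gaussian and infinitely divisible limits of the likelihood ratio are due to Ingster (1997). Iterated logarithm losses for adaptation at a fixed level go back to Spokoiny (1996), and Ingster (2001, 2002) studied adaptive detection in the present model. One term of our frontier is a loss of that kind, and we claim no novelty for it. Our contribution is the exact dependence on $\varepsilon_p$ and the converse for arbitrary tests. Walther (2013) combined binomial likelihood ratios across sparsity levels. Ditzhaus and Janssen (2018) showed that HC has no power on the boundary, and Mukherjee and Sen (2020) found error exponents for known sparsity.

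Our inequality is a testing counterpart of the constrained risk inequality of Brown and Low (1996). Its first step is that a nearly optimal test almost coincides with the Neyman–Pearson test. Hansen et al. (2026) use this stability, in covariance testing, to exclude gains against contiguous alternatives. We quantify the gains that remain possible against noncontiguous ones.

Section 2 sets out the hypotheses and the deficiency measures, and Section 3 constructs the tests. Section 4 states the main theorems, Section 5 compares them with the bounds of QCQ, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 High dimensional hypotheses and minimax deficiency

We observe $Z\sim\mathcal N(\mu,I_p)$ and test $H_0:\mu=0$. This is the canonical form of the one-sample, two-sample and regression problems of QCQ. Their nuisance coordinates do not affect our results: our tests ignore them, and in the lower bounds they can be given mean zero and averaged out.

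For $\beta\in(0,1)$, let $k_\beta=\lceil p^{1-\beta}\rceil$. Let $\mathcal U_p(\beta,h)$ consist of the vectors with at least $k_\beta$ nonzero entries, each of absolute value at least $h$. We call $\beta$ *dense* if $\beta\in(0,1/2)$, and *sparse* if it lies in $B_1=(1/2,3/4)$ or $B_2=(3/4,1)$.

Fix $\alpha\in(0,1)$, and let $\Psi_\alpha$ be the set of possibly randomized tests with $\mathbb E_0\psi\le\alpha$. For $\delta\in(\alpha,1)$, define
$$\Pi(\psi;\beta,h)=\inf_{\mu\in\mathcal U_p(\beta,h)}\mathbb E_\mu\psi,\qquad \mathcal H(\psi;\beta,\delta)=\inf\{h>0:\Pi(\psi;\beta,h)\ge\delta\},$$
and $\mathcal H_*(\beta,\delta)=\inf_{\psi\in\Psi_\alpha}\mathcal H(\psi;\beta,\delta)$. The measures of QCQ are
$$\mathrm{MRD}(\psi;\beta,\delta)=\frac{\mathcal H^2(\psi;\beta,\delta)}{\mathcal H_*^2(\beta,\delta)},\qquad \mathrm{MAD}(\psi;\beta,\delta)=\mathcal H^2(\psi;\beta,\delta)-\mathcal H_*^2(\beta,\delta).$$
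Tests depend on $p$, and limits are taken as $p\to\infty$ with $\beta$ and $\delta$ fixed.

Write $z_a$ for the upper $a$ quantile of $\mathcal N(0,1)$, and put $c_2=\sqrt{1-\beta}$ and $c_1=1-c_2$. Theorem 1 of QCQ states that, for a finite constant $c_{\alpha,\beta}(\delta)$,
$$\mathcal H_*^2(\beta,\delta)=\begin{cases}(2\beta-1)\log p+\log2+2\log(z_\alpha-z_\delta)+o(1),&\beta\in B_1,\\ 2c_1^2\log p+(c_1^2/c_2)\log(\pi\log p)+c_{\alpha,\beta}(\delta)+o(1),&\beta\in B_2.\end{cases}\tag{1}$$
We use (1) only to convert bounds on $\mathcal H$ into explicit deficiencies.

Fix a dense level $\beta_0$ and a power $\delta_0\in(\alpha,1)$. Let $\varepsilon_p\in(0,1)$ tend to zero, and set $\ell_p=\log(1/\varepsilon_p)$.

**Definition 1.** A sequence $\psi\in\Psi_\alpha$ is *$\varepsilon_p$-efficient* at $(\beta_0,\delta_0)$ if $\mathrm{MRD}(\psi;\beta_0,\delta_0)\le1+\varepsilon_p$ for all large $p$.

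## 3 Likelihood ratio power enhancement

### 3.1 The information scale

Let $g_h(z)=e^{-h^2/2}\cosh(hz)$. Let $Q_{q,h}$ be the law of $Z$ when the $\mu_j$ are independent, equal to $\pm h$ with probability $q/2$ each, and zero otherwise. Its log likelihood ratio is
$$\Lambda_{q,h}=\sum_{j=1}^p\log\{1-q+qg_h(Z_j)\}.$$
For $\beta\in B_2$, put $\gamma=c_2/c_1\in(0,1)$ and $K(\beta)=\pi/\{\gamma\sin(\pi\gamma)\}$. Define
$$h_p(\beta,x)=\begin{cases}\{(2\beta-1)\log p+\log(4x)\}^{1/2},&\beta\in B_1,\\ t-\{t^2-2\log(2p^\beta)\}^{1/2},&\beta\in B_2,\end{cases}\tag{2}$$
where $t>0$ is given by
$$t^2=2\log p-\log(\pi\log p)-2\log\{x/K(\beta)\}.$$
The proof of Lemma 4 shows that $h_p(\beta,x)$ is the strength at which the mixture with $q=p^{-\beta}$ carries information asymptotic to $x$, when $x\to\infty$ and $x=p^{o(1)}$.

Differentiation gives, for $1\le x\le p^{o(1)}$,
$$\frac{\partial h_p^2(\beta,x)}{\partial\log x}=\kappa(\beta)+o(1),\qquad\kappa(\beta)=\begin{cases}1,&\beta\in B_1,\\2c_1^2/c_2,&\beta\in B_2.\end{cases}\tag{3}$$
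For $\beta\in B_2$ and $\log x=o(\sqrt{\log p})$, Taylor expansion gives
$$h_p^2(\beta,x)=2c_1^2\log p+\frac{c_1^2}{c_2}\Big\{\log(\pi\log p)+2\log\frac{x}{K(\beta)}\Big\}+\frac{2c_1}{c_2}\log2+o(1).\tag{4}$$
Thus $h_p^2(\beta,1)=\mathcal H_*^2(\beta,\delta)+O(1)$ in both sparse regimes.

### 3.2 The tests

Split $B_1$ into $m=\lceil\sqrt{\log p}\rceil$ intervals of equal length, called *cells*, and regard $B_2$ as one further cell. An *allocation* is a function $w_p$ that is constant on each cell and equals one on $B_2$. Its $m$ values on $B_1$ must be at least $1/(2m)$ and sum to at most one. The *uniform* allocation equals $1/m$ on $B_1$. Set
$$X_p(\beta)=\ell_p+\log\{1/w_p(\beta)\}.$$

Divide every cell into $J=\lceil\ell_p\rceil$ equal parts, and let $\mathcal G$ be the set of their midpoints. Discard any $b\in\mathcal G$ for which (2) does not define a positive $h_p(b,X_p(b))$. Write $\Lambda_b$ for $\Lambda_{q,h}$ with $q=p^{-b}$ and $h=h_p(b,X_p(b))$. With $\tilde\varepsilon_p=\alpha\varepsilon_p/(2+\ell_p)$, the enhancement component is
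$$\chi=\mathbb 1\Big[\max_{b\in\mathcal G}\{\Lambda_b+\log w_p(b)\}>\log(2J/\tilde\varepsilon_p)\Big].\tag{5}$$
Since $\mathbb E_0e^{\Lambda_b}=1$ and $\sum_bw_p(b)\le2J$, Markov's inequality gives $\mathbb E_0\chi\le\tilde\varepsilon_p$.

We attach $\chi$ to one of two base tests. The first is the $L_2$ test $\varphi_a=\mathbb 1(T>\tau_a)$, where $T=(2p)^{-1/2}\sum_j(Z_j^2-1)$. For the second, let
$$R_{k,h}=\binom pk^{-1}\sum_{|S|=k}\prod_{j\in S}g_h(Z_j),\qquad R^\circ=R_{k_0,h_0},$$
with $k_0=k_{\beta_0}$ and $h_0=\mathcal H_*(\beta_0,\delta_0)$, and let $\varphi_a^\circ=\mathbb 1(R^\circ>\lambda_a)$. Both statistics are nonconstant analytic functions of $Z$, so $\tau_a$ and $\lambda_a$ can be chosen to give size exactly $a$. The proposed tests are
$$\psi^*=\max(\varphi_{\alpha-\tilde\varepsilon_p},\chi),\qquad\psi^\circ=\max(\varphi^\circ_{\alpha-\tilde\varepsilon_p},\chi).\tag{6}$$
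Both belong to $\Psi_\alpha$ for every $p$, and neither uses the true sparsity or strength. The test $\psi^*$ does not depend on $(\beta_0,\delta_0)$. The test $\psi^\circ$ also accommodates much smaller tolerances.

## 4 The deficiency frontier

For a sparse $\beta$, define
$$F_p(\beta,\delta)=h_p^2(\beta,X_p(\beta))-\mathcal H_*^2(\beta,\delta).$$
If $\ell_p=p^{o(1)}$, then (3) and (4) give
$$F_p(\beta,\delta)=\{\kappa(\beta)+o(1)\}\log X_p(\beta).\tag{7}$$

**Theorem 1.** *Fix $\alpha\in(0,1)$, $\beta_0\in(0,1/2)$ and $\delta_0\in(\alpha,1)$, and let $\varepsilon_p\to0$.*

*(i) Suppose that $\ell_p=p^{o(1)}$. For any sequence of allocations, $\psi^\circ$ is $\varepsilon_p$-efficient at $(\beta_0,\delta_0)$. For every $\delta\in(\alpha,1)$, its MRD tends to one at every dense or sparse $\beta$, and*
$$\mathrm{MAD}(\psi^\circ;\beta,\delta)\le F_p(\beta,\delta)+o(1)\quad\text{for every sparse }\beta.$$

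*(ii) Suppose that $\ell_p=p^{o(1)}$. For every $\psi$ that is $\varepsilon_p$-efficient at $(\beta_0,\delta_0)$, there is a sequence of allocations such that*
$$\mathrm{MAD}(\psi;\beta,\delta)\ge F_p(\beta,\delta)-o(1)\quad\text{for every sparse }\beta\text{ and every }\delta\in(\alpha,1).$$

*(iii) Suppose that $\limsup(\log\ell_p)/\log p>0$. Then every $\psi$ that is $\varepsilon_p$-efficient at $(\beta_0,\delta_0)$ has $\limsup\mathrm{MRD}(\psi;\beta,\delta)>1$ for every sparse $\beta$ and every $\delta\in(\alpha,1)$.*

Parts (i) and (ii) say that the tests $\psi^\circ$ form an asymptotically complete class. Any $\varepsilon_p$-efficient competitor is matched, up to $o(1)$, by one of them at all sparse levels and all powers together. On $B_2$ the frontier does not involve the allocation, so there is a single optimal deficiency. Part (iii) shows that the condition on $\ell_p$ cannot be relaxed if the MRD is to tend to one.

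The next theorem determines when the tolerance can hold throughout the dense regime.

**Theorem 2.** *Fix $\alpha\in(0,1)$, and let $\varepsilon_p\to0$.*

*(i) If $\ell_p=o(\log p)$, then $\psi^*$ satisfies all conclusions of Theorem 1(i), simultaneously for all $\beta_0\in(0,1/2)$ and $\delta_0\in(\alpha,1)$.*

*(ii) If $\limsup\ell_p/\log p>0$, then for any $\delta_0\in(\alpha,1)$ no sequence in $\Psi_\alpha$ is $\varepsilon_p$-efficient at $(\beta_0,\delta_0)$ for every dense $\beta_0$.*

## 5 Power comparison

We first make the frontier explicit for the uniform allocation.

**Corollary 1.** *Suppose that $\varepsilon_p\to0$ and $\log\ell_p=o(\sqrt{\log p})$, and let*
$$D_p(\beta,\delta)=\begin{cases}\log(2\ell_p+\log\log p)-2\log(z_\alpha-z_\delta),&\beta\in B_1,\\[4pt] \dfrac{2c_1^2}{c_2}\log\dfrac{\ell_p}{K(\beta)}+\dfrac{2c_1}{c_2}\log2-c_{\alpha,\beta}(\delta),&\beta\in B_2.\end{cases}$$
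*With the uniform allocation, $\psi^\circ$ has $\mathrm{MAD}\le D_p+o(1)$ at every sparse $\beta$. So does $\psi^*$ if $\ell_p=o(\log p)$. Conversely, every $\varepsilon_p$-efficient test satisfies*

- *$\liminf(\mathrm{MAD}-D_p)\ge0$ for every $\beta\in B_2$, and also for every $\beta\in B_1$ if $\ell_p/\log\log p\to\infty$;*
- *$\limsup(\mathrm{MAD}-D_p)\ge0$ for Lebesgue almost every $\beta\in B_1$.*

The test of QCQ has a tuning constant $M>0$, and they report null rejection probability $O\{(\log p)^{-M}\}$ for its enhancement components. The comparable tolerance is therefore $\varepsilon_p=(\log p)^{-M}$. Table 1 gives the resulting bounds.

**Table 1.** Deficiencies of the $(L_2,L_\infty,\mathrm{HC})$ test, from Theorem 2 of QCQ, and of $\psi^*$ with the uniform allocation and $\varepsilon_p=(\log p)^{-M}$. Both tests have MRD tending to one in every row. Here $C_{\beta,M}=(c_1/c_2)\min(3c_1-1,\,c_1+2Mc_2)$.

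| $\beta$ | Measure | $(L_2,L_\infty,\mathrm{HC})$ | $\psi^*$ |
|---|---|---|---|
| $(0,1/2)$ | MRD | $\to1$ | $\le1+(\log p)^{-M}$ for large $p$ |
| $(1/2,3/4)$ | MAD | $O(\log\log p)$ | $\le\log\log\log p+\log(2M+1)-2\log(z_\alpha-z_\delta)+o(1)$ |
| $(3/4,1)$ | MAD | $\le\{C_{\beta,M}+o(1)\}\log\log p$ | $=(2c_1^2/c_2)\log\log\log p+O(1)$ |

The new bounds are smaller by one logarithm in both sparse regimes. A larger tolerance reduces the MAD on $B_2$ further, but never to a bounded quantity.

**Corollary 2.** *If a sequence in $\Psi_\alpha$ has MRD tending to one at some dense $(\beta_0,\delta_0)$, then its MAD tends to infinity at every sparse $\beta$ and every $\delta\in(\alpha,1)$. On the other hand, for any $a_p\to\infty$ there is a sequence in $\Psi_\alpha$ whose MRD tends to one at every dense or sparse $\beta$, and whose MAD is $o(a_p)$ at every $\beta\in B_2$.*

Hence no level-$\alpha$ test combines the sharp MRD of the $L_2$ test with the bounded MAD of the $L_\infty$ test, although the gap can be made to grow arbitrarily slowly.

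## 6 Discussion

In the range covered by Theorem 1, a tolerance $\varepsilon_p$ at a dense level acts like a significance level $\varepsilon_p$ for the sparse alternatives. Likelihood ratios use that level efficiently, which is why the MAD depends on $\varepsilon_p$ only through a double logarithm.

The results require independent Gaussian noise with known variance, and do not extend the non-Gaussian theorem of QCQ. They exclude $\beta=1/2$ and $\beta=3/4$, and they are not uniform near these points. We have not classified tests whose dense MRD stays away from one, or found the exact frontier when $\ell_p$ grows polynomially. Finally, the comparisons are asymptotic, and we make no claim about which test is better at a given $p$.

## Appendix: Proofs

Throughout, $C$ denotes constants independent of $p$, $\|\cdot\|$ is the norm of $L^2(\mathbb P_0)$, and $\bar\Phi=1-\Phi$. We write $Q\psi$ for an expectation under $Q$. As $\Pi$ is nondecreasing in $h$, we have $\Pi(\psi;\beta,h)\ge\delta$ whenever $h>\mathcal H(\psi;\beta,\delta)$. We often use the identity $\mathbb E_0\{g_h(Z_1)g_{h'}(Z_1)\}=\cosh(hh')$.

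### A.1 Reduction to mixtures

Call a test *monotone* if it is a symmetric function of $|Z_1|,\dots,|Z_p|$ that is nondecreasing in each argument. The tests $\chi$, $\varphi_a$ and $\varphi_a^\circ$ are monotone. Put $q^\pm=p^{-\beta}(1\pm p^{-(1-\beta)/3})$.

**Lemma 1.** *Every test satisfies*
$$\Pi(\psi;\beta,h)\le\mathbb E_0(R_{k_\beta,h}\psi),\qquad\Pi(\psi;\beta,h)\le Q_{q^+,h}\psi+o(1).$$
*For a monotone test the first relation is an equality, and $\Pi(\psi;\beta,h)\ge Q_{q^-,h}\psi-o(1)$. The remainders are uniform in $\psi$, $h$, and $\beta$ in compact subsets of $(0,1)$.*

*Proof.* The function $R_{k_\beta,h}$ is the likelihood ratio of the uniform mixture over vectors with $k_\beta$ entries $\pm h$ and all others zero. These vectors lie in $\mathcal U_p(\beta,h)$, which gives the first inequality.

The law of $|\mathcal N(a,1)|$ increases stochastically with $|a|$. Hence a monotone test attains its least power over $\mathcal U_p(\beta,h)$ at each of these vectors, and its power is no greater when fewer entries equal $\pm h$.

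Under $Q_{q^\pm,h}$ the number of nonzero means is binomial. Its mean is $k_\beta\pm p^{2(1-\beta)/3}+O(1)$, and its variance is at most $2p^{1-\beta}$. By Chebyshev's inequality, with probability tending to one it is at least $k_\beta$ for $q^+$ and at most $k_\beta$ for $q^-$. The remaining claims follow. ∎

### A.2 Dense alternatives

Let $S_v$ be the likelihood ratio of $\mathcal N(0,(1+v)I_p)$ to $\mathbb P_0$. For $v=u\sqrt{2/p}$ with $u$ bounded,
$$\log S_v=\frac{uT}{1+v}-\frac{u^2}2+o(1),\tag{8}$$
where the remainder is nonrandom.

**Lemma 2.** *Fix a dense $\beta$. Let $k=k_\beta$, $h^2=u\sqrt{2p}/k$ and $v=u\sqrt{2/p}$. Uniformly for $u$ in compact subsets of $(0,\infty)$ and $a$ in compact subsets of $(0,1)$,*
$$\|R_{k,h}\|=O(1),\qquad\|R_{k,h}-S_v\|=O(h^2),\tag{9}$$
$$\Pi(\varphi_a;\beta,h)=\bar\Phi(z_a-u)+O(p^{-1/2}).\tag{10}$$
*Moreover,*
$$\mathcal H_*^2(\beta,\delta)=\{z_\alpha-z_\delta+O(p^{\beta-1/2})\}\sqrt{2p}/k.\tag{11}$$

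*Proof.* For independent uniform $k$-subsets $S$ and $S'$, we have $\|R_{k,h}\|^2=\mathbb E(\cosh h^2)^{|S\cap S'|}$. A continuous convex function of a hypergeometric variable has expectation at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Therefore
$$\|R_{k,h}\|^2\le\exp\{(k^2/p)(\cosh h^2-1)\}=\exp\{u^2+O(h^4)\}.$$
Gaussian integration gives
$$\|S_v\|^2=(1-v^2)^{-p/2}=e^{u^2+O(1/p)},\qquad\mathbb E_0(R_{k,h}S_v)=e^{kvh^2/2}=e^{u^2}.$$
Since $h^4\asymp p^{2\beta-1}\ge1/p$, expanding the square proves (9).

When $k$ means equal $h$ and the rest vanish, $T$ has mean $u$ and variance $1+O(p^{-1/2})$. The $Z_j^2$ have bounded third moments. The Berry–Esseen theorem gives $\tau_a=z_a+O(p^{-1/2})$ and, with Lemma 1, proves (10).

The test $\varphi_\alpha$ is most powerful against $S_v$. Thus (9) and Lemma 1 give
$$\sup_{\psi\in\Psi_\alpha}\Pi(\psi;\beta,h)=\Pi(\varphi_\alpha;\beta,h)+O(h^2).$$
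Solving for $u$ in (10) yields (11). ∎

Put $u_0=z_\alpha-z_{\delta_0}$ and $R^{(s)}=R_{k_0,\sqrt s\,h_0}$. The next lemma has no additive approximation error in part (c), which allows $\varepsilon_p$ to be arbitrarily small.

**Lemma 3.** *(a) We have $\mathbb E_0(R^\circ\varphi_\alpha^\circ)=\delta_0$. Under $\mathbb P_0$, $\log R^\circ$ converges in law to $\mathcal N(-u_0^2/2,u_0^2)$. If $a\to\alpha$, then $\lambda_a\to\exp(u_0z_\alpha-u_0^2/2)$ and $\mathbb E_0|\varphi_a^\circ-\varphi_\alpha|\to0$.*

*(b) The map $s\mapsto R^{(s)}\in L^2(\mathbb P_0)$ has first and second derivatives bounded on $[1/2,2]$, uniformly in large $p$.*

*(c) If $\psi$ is $\varepsilon_p$-efficient at $(\beta_0,\delta_0)$, then for large $p$,*
$$\mathbb E_0(R^\circ\psi)\ge\delta_0-C\varepsilon_p,\qquad\mathbb E_0\big(|R^\circ-\lambda_\alpha|\,|\psi-\varphi_\alpha^\circ|\big)\le C\varepsilon_p.\tag{12}$$

*(d) If $h^2=O(\log p)$ and $\sqrt p\,qh^2\to0$, then $R^\circ$ has the same limit law under $Q_{q,h}$ as under $\mathbb P_0$.*

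*Proof.* (a) The Neyman–Pearson test against $R_{k_0,h}$ is monotone. By Lemma 1 it maximizes $\Pi(\cdot;\beta_0,h)$ over $\Psi_\alpha$. Its power is continuous in $h$, because $h\mapsto R_{k_0,h}$ is continuous in $L^1(\mathbb P_0)$. At $h_0$ this power therefore equals $\delta_0$. By (8), (9) and (11), $R^\circ-\exp(u_0T-u_0^2/2)\to0$ in $\mathbb P_0$-probability. The other assertions follow from the central limit theorem for $T$.

(b) The Hermite expansion of each $g_h(Z_j)$ gives $R^{(s)}=\sum_{i\ge0}s^iV_i$. Here $V_i$ does not depend on $s$ and is a combination of Hermite products of total degree $2i$, so the $V_i$ are orthogonal. By (9), $\sum_i9^i\|V_i\|^2=\|R^{(3)}\|^2=O(1)$. Thus $\|V_i\|\le C3^{-i}$, and the series can be differentiated twice on $[1/2,2]$.

(c) Efficiency and Lemma 1 give $\mathbb E_0(R^{(1+2\varepsilon_p)}\psi)\ge\delta_0$. Part (b) then gives the first inequality. The second follows from
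$$\mathbb E_0\big(|R^\circ-\lambda_\alpha|\,|\psi-\varphi_\alpha^\circ|\big)=\mathbb E_0\{R^\circ(\varphi_\alpha^\circ-\psi)\}-\lambda_\alpha(\alpha-\mathbb E_0\psi).$$

(d) Couple $Z'\sim Q_{q,h}$ with $Z\sim\mathbb P_0$ so that $|Z_j'|\ge|Z_j|$ for all $j$. Then $R^\circ(Z')\ge R^\circ(Z)$. Since $hh_0\to0$ and $k_0h_0^2=O(\sqrt p)$,
$$\mathbb ER^\circ(Z')=[1+q\{\cosh(hh_0)-1\}]^{k_0}\le\exp(k_0h_0^2qh^2)\to1.$$
As $\mathbb ER^\circ(Z)=1$, the difference $R^\circ(Z')-R^\circ(Z)$ tends to zero in $L^1$. ∎

### A.3 Sparse alternatives

The following calculation is in the spirit of Ingster (1997). It allows the information to diverge and the likelihood ratio to be slightly misspecified.

**Lemma 4.** *Let $\beta_p$ and $b_p$ converge to the same sparse $\beta$. If $\beta\in B_1$, assume also that $(b_p-\beta_p)\sqrt{\log p}\to0$. Let $x\to\infty$ with $x=p^{o(1)}$, fix $r\ge1$, and take*
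$$q\sim p^{-\beta_p},\quad h=h_p(\beta_p,rx),\qquad q'\sim p^{-b_p},\quad h'=h_p(b_p,x).$$
*Then $\Lambda_{q',h'}/x$ converges in $Q_{q,h}$-probability to a constant $\theta$. We have $\theta=1$ if $r=1$, and $\theta>1$ if $r>1$.*

*Proof.* Put $A=q\{g_h(Z_1)-1\}$ and $B=q'\{g_{h'}(Z_1)-1\}$. Both have null mean zero and are at least $-1/2$ for large $p$. Define
$$U_1=(1+A)\log(1+B)-B,\qquad U_2=(1+A)\log^2(1+B).$$
Under $Q_{q,h}$, the statistic $\Lambda_{q',h'}$ has mean $p\mathbb E_0U_1$ and variance at most $p\mathbb E_0U_2$. By Chebyshev's inequality, it suffices to prove that $p\mathbb E_0U_1\sim\theta x$ and $p\mathbb E_0U_2=O(x)$.

*The case $\beta\in B_1$.* By (2), $pq^2e^{h^2}\sim4rx$, $pq'^2e^{h'^2}\sim4x$ and $h-h'\to0$. Hence
$$p\mathbb E_0(AB)=pqq'\{\cosh(hh')-1\}\sim2\sqrt r\,x,\qquad p\mathbb E_0B^2\sim2x.$$
Choose $2<\sigma<\min\{3,1/(2\beta-1)\}$. Convexity gives $\mathbb E_0g_h^\sigma\le e^{\sigma(\sigma-1)h^2/2}$, so
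$$p\mathbb E_0(|A|^\sigma+|B|^\sigma)\le p^{(\sigma-2)\{\sigma(2\beta-1)-1\}/2+o(1)}\to0.$$
For $A,B\ge-1/2$ we have the elementary bounds
$$|U_1-AB+B^2/2|\le C(|B|^\sigma+|A||B|^{\sigma-1}),\qquad U_2\le C(B^2+|A||B|^{\sigma-1}).$$
Hölder's inequality now gives both claims, with $\theta=2\sqrt r-1$.

*The case $\beta\in B_2$.* Let $t$ and $t'$ be the values in (2) for $h$ and $h'$. Both are asymptotic to $\sqrt{2\log p}$. Also $h/t\to c_1$, $h'/t'\to c_1$ and $t'^2-t^2\to2\log r$. Since $ht-h^2/2=\log(2p^{\beta_p})$,
$$qg_h(z)=qp^{\beta_p}e^{h(|z|-t)}(1+e^{-2h|z|}),$$
and the same identity holds for the primed quantities.

Substitute $|Z_1|=t'+y/t'$. The null density of $y$, multiplied by $p$, is
$$\nu_p\exp\{-y-y^2/(2t'^2)\}\,\mathbb 1(y>-t'^2),\qquad\nu_p=2p\Phi'(t')/t'\sim x/K(\beta).$$
Locally uniformly in $y$, we have $A\to r^{c_1}e^{c_1y}$ and $B\to e^{c_1y}$.

Choose $1/2<c_-<c_1<c_+<1$. For $y\ge0$, $|A|+|B|\le Ce^{c_+y}$, and so $|U_1|+U_2\le C(1+y)^2e^{c_+y}$. For $y<0$, $A$ and $B$ are bounded and
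$$|U_1|+U_2\le C(A^2+B^2)\le C(e^{2c_-y}+q^2+q'^2).$$
The last two terms contribute $O\{p(q^2+q'^2)\}=o(1)$. The other bounds are integrable against $e^{-y}dy$ on their half-lines. It follows that $p\mathbb E_0U_2=O(x)$. With $s=e^{c_1y}$ and $1/c_1=1+\gamma$, it also follows that
$$\frac{p\mathbb E_0U_1}x\to\theta=\frac{1+\gamma}{K(\beta)}\int_0^\infty\{(1+r^{c_1}s)\log(1+s)-s\}s^{-2-\gamma}\,ds.$$
This is strictly increasing in $r$. At $r=1$, two integrations by parts give
$$\theta=\frac1{\gamma K(\beta)}\int_0^\infty\frac{s^{-\gamma}}{1+s}\,ds=1.\qquad∎$$

### A.4 The constrained power inequality

**Proposition 1.** *Let $\psi$ be $\varepsilon_p$-efficient at $(\beta_0,\delta_0)$, with $\ell_p=p^{o(1)}$. Fix $\delta\in(\alpha,1)$ and $\eta>0$. Let $I$ be a compact subinterval of $B_1$ or a single point of $B_2$. Let $N_p(x)$ count the cells containing some $\beta\in I$ with $\mathcal H(\psi;\beta,\delta)<h_p(\beta,x)$. Then, for all large $p$,*
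$$N_p(x)\le\varepsilon_pe^{(1+\eta)x}\quad\text{whenever}\quad\ell_p/2\le x\le\bar x_p:=\ell_p+\log(2m)+1.\tag{13}$$

*Proof.* Suppose that (13) fails at $x=x_p$ along a subsequence. Choose one qualifying point in each counted cell, order the points, and keep every $d$th one starting with the first, where
$$d=\lceil4m\sqrt{x/\log p}\rceil+1\le C\sqrt x.$$
This leaves points $\beta_1,\dots,\beta_N$ with $N\ge1$ and
$$N\ge\varepsilon_pe^{(1+\eta)x}/(C\sqrt x),\qquad|\beta_i-\beta_j|\ge\sqrt{x/\log p}\quad(i\ne j).\tag{14}$$
If $I\subset B_2$, then $N=1$.

Let $h_i=h_p(\beta_i,x)$, and let $q_i$ be the value of $q^+$ at $\beta_i$. Write $Q_i=Q_{q_i,h_i}$ and $\Lambda_i=\Lambda_{q_i,h_i}$. Lemmas 3(d) and 4 hold uniformly in $i$: one can select a worst index for each $p$ and pass to a subsequence along which its exponent converges in $I$.

For $\zeta>0$, set
$$\Delta=|\psi-\varphi_\alpha^\circ|\,\mathbb 1(|R^\circ-\lambda_\alpha|>\zeta).$$
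Then $\psi\le\varphi_\alpha^\circ+\mathbb 1(|R^\circ-\lambda_\alpha|\le\zeta)+\Delta$. Lemma 1 gives $Q_i\psi\ge\delta-o(1)$. By Lemma 3(a) and (d), $Q_i\varphi_\alpha^\circ\to\alpha$, and the limit law of $R^\circ$ under $Q_i$ is continuous. We can therefore fix $\zeta$ so small that, for large $p$,
$$\min_iQ_i\Delta\ge(\delta-\alpha)/2.$$
On the other hand, (12) gives $\mathbb E_0\Delta\le C\varepsilon_p$.

Consider the truncated average
$$W=\frac1N\sum_{i=1}^Ne^{\Lambda_i}\,\mathbb 1\{\Lambda_i\le(1+\eta/2)x\}.$$
Lemma 4 with $r=1$ shows that $Q_i\{\Lambda_i>(1+\eta/2)x\}\to0$. Hence $\mathbb E_0(W\Delta)\ge(\delta-\alpha)/3$ for large $p$.

If $i\ne j$, then $I\subset B_1$ and $h_i,h_j\le\sqrt{\log p}$. By (2) and (14), $|h_i-h_j|\ge\sqrt x$. Since $pq_i^2e^{h_i^2}\sim4x$,
$$\mathbb E_0e^{\Lambda_i+\Lambda_j}\le\exp(pq_iq_je^{h_ih_j})\le\exp(5xe^{-x/2})\le2.$$
It follows that $\mathbb E_0W^2\le e^{(1+\eta/2)x}/N+2$. As $\Delta^2\le\Delta$, the Cauchy–Schwarz inequality and (14) yield
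$$\frac{(\delta-\alpha)^2}9\le C\varepsilon_p\Big\{\frac{e^{(1+\eta/2)x}}N+2\Big\}\le C\sqrt x\,e^{-\eta x/2}+C\varepsilon_p\to0,$$
a contradiction. ∎

### A.5 Proof of Theorem 1

**Part (i), dense levels.** Put $a=\alpha-\tilde\varepsilon_p$. By Lemma 3(a), (9), (10) and the Cauchy–Schwarz inequality,
$$\Pi(\varphi_a^\circ;\beta,h)=\bar\Phi(z_\alpha-u)+o(1)$$
for every dense $\beta$, with $h$ and $u$ as in Lemma 2. Comparison with (11) shows that the MRD of $\psi^\circ$ tends to one at every dense level.

Now let $G_p(s)=\Pi(\varphi_a^\circ;\beta_0,\sqrt s\,h_0)=\mathbb E_0(R^{(s)}\varphi_a^\circ)$. These functions converge to $\bar\Phi(z_\alpha-su_0)$ on $[1/2,2]$. By Lemma 3(b), their second derivatives are uniformly bounded. Hence $G_p'(1)$ converges to $u_0\Phi'(z_\alpha-u_0)>0$.

The tests $\varphi_\alpha^\circ$ and $\varphi_a^\circ$ differ on a set of null probability $\tilde\varepsilon_p$, on which $R^\circ\le\lambda_a$. So $G_p(1)\ge\delta_0-C\tilde\varepsilon_p$. Because $\tilde\varepsilon_p=o(\varepsilon_p)$,
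$$G_p(1+\varepsilon_p)\ge\delta_0-C\tilde\varepsilon_p+G_p'(1)\varepsilon_p-C\varepsilon_p^2\ge\delta_0$$
for large $p$. Thus $\psi^\circ$ is $\varepsilon_p$-efficient.

**Part (i), sparse levels.** Fix a sparse $\beta$ and $r>1$, and put $x=X_p(\beta)$. Let $b_p$ be a nearest midpoint in the cell of $\beta$. Then $|b_p-\beta|\le1/(4mJ)$ on $B_1$, and $|b_p-\beta|\le1/(4J)$ on $B_2$. This point is not discarded for large $p$, and $X_p(b_p)=x$.

Take $h=h_p(\beta,rx)$. Lemma 4 gives, under $Q_{q^-,h}$,
$$\Lambda_{b_p}+\log w_p(b_p)=\ell_p+(\theta-1)x+o_P(x),\qquad\theta>1.$$
The threshold in (5) is $\ell_p+O(\log\ell_p)=\ell_p+o(x)$. By Lemma 1, $\Pi(\chi;\beta,h)\to1$. Therefore (3) gives
$$\mathrm{MAD}(\psi^\circ;\beta,\delta)\le F_p(\beta,\delta)+\kappa(\beta)\log r+o(1).$$
Let $r\downarrow1$. Finally, $F_p=o(\log p)$ by (7), so (1) shows that the MRD tends to one.

**Part (ii).** For $\beta\in B_2$, apply Proposition 1 with $\eta\le1/2$ and $x=\ell_p/(1+2\eta)$. The bound in (13) is less than one, so $\mathcal H(\psi;\beta,\delta)\ge h_p(\beta,x)$ for large $p$. Now use (3) and let $\eta\downarrow0$.

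For $B_1$ we construct the allocation. For each integer $s\ge9$ with $\alpha+1/s<1$, apply Proposition 1 with
$$\delta_s=\alpha+1/s,\qquad\eta=1/s,\qquad I_s=[1/2+1/s,\,3/4-1/s].$$
For a cell $\mathcal C\subset B_1$, let $x_s(\mathcal C)$ be the least integer in $[\ell_p/2,\bar x_p]$ at which $\mathcal C$ is counted in $N_p$. Set $x_s(\mathcal C)=\infty$ if there is none. Define
$$v_s(\mathcal C)=\exp\{\ell_p-(1+2/s)x_s(\mathcal C)\}.$$
By (13), there is $p_s$ such that, for $p\ge p_s$,
$$\sum_{\mathcal C}v_s(\mathcal C)\le\sum_{x\in\mathbb N,\ x\ge\ell_p/2}e^{-x/s}\le1.$$
Consequently
$$w_p(\mathcal C)=\frac1{2m}+\sum_{s:\,p_s\le p}2^{-s}v_s(\mathcal C)$$
defines an allocation.

Fix $\beta\in B_1$ and $\delta$. Take $s$ so large that $\beta\in I_s$ and $\delta_s\le\delta$, and let $\mathcal C$ be the cell of $\beta$. If $x_s(\mathcal C)=\infty$, then
$$\mathcal H(\psi;\beta,\delta)\ge h_p(\beta,\lfloor\bar x_p\rfloor)\ge h_p(\beta,X_p(\beta)).$$
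Otherwise $X_p(\beta)\le(1+2/s)x_s(\mathcal C)+s\log2$ for $p\ge p_s$. Since $X_p(\beta)\ge\ell_p\to\infty$, for large $p$ we have
$$x_s(\mathcal C)-1\ge\frac{X_p(\beta)}{1+3/s}\ge\frac{\ell_p}2.$$
Minimality of $x_s(\mathcal C)$ then gives $\mathcal H(\psi;\beta,\delta)\ge h_p(\beta,x_s(\mathcal C)-1)$. In both cases $\mathrm{MAD}\ge F_p-\log(1+3/s)$ for large $p$. Let $s\to\infty$.

**Part (iii).** Suppose that the MRD tends to one at some sparse $(\beta,\delta)$. Then $e_p=\mathrm{MAD}(\psi;\beta,\delta)/\log p\to0$. Put
$$\ell_p'=\min\big\{\ell_p,\ \exp\big(\sqrt{e_p}\log p+\sqrt{\log p}\big)\big\}.$$
We have $\ell_p'\to\infty$ and $\ell_p'=p^{o(1)}$, and $\psi$ is $e^{-\ell_p'}$-efficient. By hypothesis, the minimum is attained by its second term for infinitely many $p$. For all large such $p$, part (ii) and (7) give
$$e_p\ge\tfrac12\kappa(\beta)\{\sqrt{e_p}+(\log p)^{-1/2}\}.$$
This is impossible when $e_p\to0$. ∎

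### A.6 Proof of Theorem 2

**Part (i).** By (10) and (11), at every dense $\beta$,
$$\mathrm{MRD}(\psi^*;\beta,\delta)\le1+O(\tilde\varepsilon_p+p^{\beta-1/2})=1+o(\varepsilon_p).$$
The sparse conclusions of Theorem 1(i) used only $\chi$, so they apply to $\psi^*$.

**Part (ii).** Suppose that $\psi$ is $\varepsilon_p$-efficient at every dense level. Work along a subsequence on which $\varepsilon_p\le p^{-\omega}$, where $0<\omega\le1/4$.

First take $\beta_0=1/4$ and $v=k_0h_0^2/p$. Since $\mathbb E_0(R^\circ\varphi_\alpha)\le\delta_0$, relations (9) and (12) give $\mathbb E_0\{S_v(\varphi_\alpha-\psi)\}\le Cp^{-\omega}$. Let $\bar S$ be the value of $S_v$ at $T=\tau_\alpha$. As in the proof of (12),
$$\mathbb E_0\big(|S_v-\bar S|\,|\psi-\varphi_\alpha|\big)\le Cp^{-\omega}.$$
By (8), $|S_v-\bar S|\ge C^{-1}\min(|T-\tau_\alpha|,1)$. Splitting at $|T-\tau_\alpha|=p^{-\omega/2}$ and using the Berry–Esseen theorem gives $\mathbb E_0|\psi-\varphi_\alpha|=O(p^{-\omega/2})$.

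Next choose a dense $\beta$ with $1-2\beta<\omega/4$, and use the notation of Lemma 2. By Lemma 1, (9), (10) and the Cauchy–Schwarz inequality,
$$\Pi(\psi;\beta,h)\le\bar\Phi(z_\alpha-u)+O(p^{-\omega/4}).$$
Hence
$$\mathcal H^2(\psi;\beta,\delta_0)\ge(u_0-Cp^{-\omega/4})\sqrt{2p}/k.\tag{15}$$

We compare $\psi$ with the monotone size-$\alpha$ test that rejects for large values of
$$p^{-1/2}\sum_jY_j,\qquad Y_j=\frac{g_h(Z_j)-1}{(\cosh h^2-1)^{1/2}}.$$
For $h\le1$ we have $|g_h(z)-1|\le h^2\cosh z$. Thus $|Y_j|\le\sqrt2\cosh Z_j$, and the third absolute moments are bounded. A null coordinate gives $Y_j$ mean zero and variance one. A coordinate with mean $h$ gives it mean $(\cosh h^2-1)^{1/2}$ and variance $1+O(h^2)$.

With $k$ such coordinates, the statistic has mean at least $u(1+h^4/12)^{1/2}$ and variance $1+O(p^{-1/2})$. By the Berry–Esseen theorem, its worst-case power is at least
$$\bar\Phi\{z_\alpha-u(1+h^4/12)^{1/2}\}-O(p^{-1/2}).$$
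Since $h^4\asymp p^{2\beta-1}\gg p^{-1/2}$, there is $c>0$ such that
$$\mathcal H_*^2(\beta,\delta_0)\le(u_0-cp^{2\beta-1})\sqrt{2p}/k$$
for large $p$. Together with (15), this gives $\mathrm{MRD}(\psi;\beta,\delta_0)-1\ge C^{-1}p^{2\beta-1}>\varepsilon_p$ along the subsequence, a contradiction. ∎

### A.7 Proofs of the corollaries

*Corollary 1.* By (1), (2) and (4), the uniform allocation gives $F_p=D_p+o(1)$. The upper bounds follow from Theorems 1(i) and 2(i). The first converse statement follows from Theorem 1(ii) and $X_p\ge\ell_p$.

For the second we use a counting argument familiar from universal coding (Rissanen, 1984). Take the allocation supplied by Theorem 1(ii), and fix $\eta\in(0,1)$. If $X_p(\beta)\le(1-\eta)(\ell_p+\log m)$, then $w_p(\beta)\ge m^{\eta-1}$. This holds on at most $m^{1-\eta}$ cells of $B_1$, whose total length tends to zero. The points where it holds for all large $p$ therefore form a null set. Taking the union over rational $\eta$ proves the claim. ∎

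*Corollary 2.* For the first assertion, put $\varepsilon_p=\max\{\mathrm{MRD}(\psi;\beta_0,\delta_0)-1,\,1/\log p\}$ for large $p$, and apply Theorem 1(ii) with (7). For the second, use $\psi^*$ with $\ell_p=\min(a_p,\log\log p)$ for large $p$. By Theorem 2(i) and (7), its MAD on $B_2$ is $O(\log a_p)$. ∎

## References

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 24:2524–2535.

Ditzhaus, M. and Janssen, A. (2018). Detectability of nonparametric signals: higher criticism versus likelihood ratio. arXiv:1709.07264.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 32:962–994.

Fan, J., Liao, Y., and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. *Econometrica*, 83:1497–1541.

Hansen, P. R., Ploberger, W., and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

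Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 6:47–69.

Ingster, Y. I. (2001, 2002). Adaptive detection of a signal of growing dimension, I and II. *Math. Methods Statist.*, 10:395–421 and 11:37–68.

Kock, A. B. and Preinerstorfer, D. (2019). Power in high-dimensional testing problems. *Econometrica*, 87:1055–1069.

Mukherjee, R. and Sen, S. (2020). On minimax exponents of sparse testing. arXiv:2003.00570.

Qiu, J., Chen, S. X., and Qiu, Y. Optimally adaptive test for high dimensional hypotheses via minimax deficiency. Manuscript.

Rissanen, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory*, 30:629–636.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.*, 24:2477–2498.

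Walther, G. (2013). The average likelihood ratio for large-scale multiple testing and detecting sparse mixtures. arXiv:1111.0328.
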